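\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\longthmtitle}[1]{\mbox{}{\bf \textit{(#1).}}}
\allowdisplaybreaks

\title[Limits of chance-constraint reformulations over hyperrectangles]{Limits of tractable reformulations for chance constraints with right-hand-side uncertainty over multi-transport hyperrectangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Multi-transport hyperrectangles are ambiguity sets that assign a separate transport budget to each of $n$ components of the uncertainty. Chaouach, Oomen, and Boskos make chance constraints over these sets tractable by passing to the conditional value at risk (CVaR). We determine how much of the resulting loss can be recovered for joint linear constraints with right-hand-side uncertainty, first-order transport costs, unrestricted support, and a discrete reference distribution. The loss is measured by a factor $\kappa$ that inflates the budgets. We first consider decisions that are safe at every reference atom, where the CVaR approximation is exact for Wasserstein balls. There the CVaR linear program with suitably scaled rows attains $\kappa=n$, and for each fixed $n\ge2$ every smaller factor is NP-hard to attain for problems with multiple chance constraints. For a single constraint, $n/\log n$ is attainable in polynomial time, whereas $n/\log^c n$ is not, for some constant $c$, under the exponential time hypothesis. For a single constraint on the same decisions, we also find the exact worst-case number of integer variables that a mixed-integer convex formulation needs. It has order $n\log(\kappa/(\kappa-1))$ for $1<\kappa<n$. Finally, for any product empirical reference with $N$ distinct samples per component, exact mixed-integer convex formulations exist for all constraint matrices if and only if $n=1$ or the risk level is at most $N^{-n}$.
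\end{abstract}

\maketitle

\section{Introduction}

Many engineering designs must keep several uncertain quantities within limits that the designer selects, such as reserves, capacities, or safety margins. A joint chance constraint asks that all these limits hold together with prescribed probability. When the distribution is known only through data, distributionally robust optimization (DRO) imposes this requirement on every member of an ambiguity set. The usefulness of an ambiguity set then depends on its statistical accuracy and on how much of that accuracy survives the passage to a solvable optimization problem.

For Wasserstein balls \cite{MEK}, this passage is well understood. If the transport cost is a norm and the uncertainty enters only the right-hand sides, the joint chance constraint has an exact mixed-integer linear formulation \cite{CKW1,Xie}, which can be strengthened considerably \cite{HKKL}. The usual convex substitute bounds the conditional value at risk (CVaR). It can be very conservative, but with the right scaling of the rows it is exact on decisions that are safe at every sample \cite[Corollary 2]{CKW2}. Faster and tighter approximations have been developed recently \cite{ZXYM,WJS}. The importance of the row scaling was recognized earlier for moment ambiguity \cite{CSST,ZKR}, and optimizing it leads to a nonconvex problem.

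When the uncertainty has $n$ independent components, Chaouach, Oomen, and Boskos \cite{COB23} replace the ball by a multi-transport hyperrectangle (MTH). This set has one transport budget per component and can shrink much faster with the number of samples. In \cite{COB25} they derive finite reformulations over MTHs. Those for expected costs and worst-case probabilities are exact, while chance constraints are first replaced by CVaR constraints. It is natural to expect that the exact results for balls carry over as well, so that this last approximation can be removed. To our knowledge, neither this possibility nor the loss caused by the multiple budgets has been examined.

This paper establishes how far the CVaR reformulation of \cite{COB25} can be improved. We work in the setting that is most favorable for balls: right-hand-side uncertainty, first-order transport costs, unrestricted support, and a discrete reference distribution. A safe method has factor $\kappa$ if it does at least as well as the exact problem with all budgets multiplied by $\kappa$. Our first three contributions concern decisions that are safe at every reference atom, where $n=1$ gives a linear program.

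The first contribution is a sharp complexity threshold. With an explicit row scaling, the CVaR linear program has factor $n$. For every fixed $n\ge2$, any smaller factor is NP-hard to achieve for problems with multiple chance constraints (Theorem~\ref{thm:multiple}). The factor $n$ is also obtained by enclosing the MTH in a weighted Wasserstein ball. Thus, unless $\mathrm P=\mathrm{NP}$, no efficient method has a better worst-case guarantee than this enclosure.

The second contribution treats one chance constraint with growing $n$. The factor improves to $n/\log_2n$ in polynomial time. Under the exponential time hypothesis it cannot be improved to $n/\log_2^cn$, where $c$ is an absolute constant (Theorem~\ref{thm:single}).

The third contribution is unconditional. For every $\kappa>1$, we identify the worst-case number of integer variables in a mixed-integer convex formulation of one constraint with factor $\kappa$. It equals the rounded-up binary logarithm of a covering number of the simplex, and it is attained by a disjunction of rescaled CVaR constraints (Theorem~\ref{thm:integer}).

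These three lower bounds use specially chosen data. Our last contribution holds for all positive budgets and every product empirical reference with $N$ distinct samples per component. If $n\ge2$ and the risk level exceeds $N^{-n}$, some constraint with three rows has no exact mixed-integer convex formulation of any size. In all other cases an exact formulation exists (Theorem~\ref{thm:exact}).

The link between the first three results is that a chance constraint over an MTH can encode the fractional makespan problem on unrelated machines \cite{LST}, with budgets as machines and atoms as jobs. We combine this encoding with existing tools. The parity obstruction to mixed-integer representability is due to \cite{LVZ}, and our use of Doignon's theorem resembles the optimality certificates of \cite{BOW}. The reduction from label cover is in the spirit of \cite{AGH}. Using dispersers to obtain large inapproximability gaps goes back to \cite{Zuc,Uma}, and isolating a member of a short list by a hash is a standard device.

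Section~\ref{sec:prelim} collects notation and cited results, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:basic} develops the scheduling encoding. Sections~\ref{sec:integer}, \ref{sec:complexity}, and~\ref{sec:exact} treat integer variables, computational complexity, and exact formulations. Section~\ref{sec:example} gives an example with scalar components. Some proofs are deferred to the Appendix.

\section{Preliminaries and notation}\label{sec:prelim}

We write $[n]:=\{1,\ldots,n\}$ and $x_+:=\max\{x,0\}$. The symbols $\preceq$ and $\succ$ denote componentwise inequalities, $\Delta_n$ is the probability simplex in $\R^n$, and $\bm 1_U$ is the indicator vector of $U\subset[n]$. Each factor of $\R^d=\R^{d_1}\times\cdots\times\R^{d_n}$ carries a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. The image of a distribution $p$ under a map $f$ is $f_\#p$.

\textit{Mixed-integer formulations:} A set $S\subset\R^m$ has a \emph{mixed-integer convex formulation with $z$ integer variables} if
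\[
S=\{b:(b,t)\in C\text{ for some }t\in\mathbb Z^z\}
\]
for a convex set $C\subset\R^{m+z}$. We do not require $C$ to be closed, so this allows any number of continuous auxiliary variables. A union of at most $2^z$ nonempty polyhedra $S_i$ with a common recession cone has a mixed-integer \emph{linear} formulation with $z$ binary variables. Indeed, choose distinct $t^i\in\{0,1\}^z$ and let $C$ be the convex hull of the sets $S_i\times\{t^i\}$. We use Doignon's theorem \cite{Doi}: if finitely many convex subsets of $\R^z$ have no common integer point, then some subfamily of at most $2^z$ of them has none.

\textit{Complexity theory:} The exponential time hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $L$ clauses cannot be decided in time $2^{o(L)}$ \cite{IPZ}. We also use three published results.

\noindent (F1) \cite{ALMSS,Raz}. A label cover instance is a bipartite graph with a map $\varphi_{uv}:\Sigma\to\Sigma$ on each edge from a left vertex $u$ to a right vertex $v$. A labeling of the vertices satisfies this edge if $\varphi_{uv}$ sends the label of $u$ to that of $v$. For every $\eta>0$ there is a finite $\Sigma$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from those where every labeling satisfies less than a fraction $\eta$.

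\noindent (F2) \cite{Din}. There are $\gamma_0>0$ and a polynomial-time map from 3-CNF formulas with $L$ clauses to 3-CNF formulas with $L(\log L)^{O(1)}$ clauses that preserves satisfiability. If the input is unsatisfiable, every assignment violates at least a fraction $\gamma_0$ of the output clauses.

\noindent (F3) \cite{GUV}. For $\ell\ge2$ there is a polynomial-time computable extractor $\mathrm{Ext}:\{0,1\}^{\ell^2}\times\{0,1\}^{O(\log\ell)}\to\{0,1\}^\ell$ with the following property. If its first argument is uniform on a set of at least $2^{2\ell}$ strings and its second is uniform and independent, its output is within total variation distance $1/4$ of uniform.

\section{Problem formulation}\label{sec:problem}

\subsection{Chance constraints over MTHs}

Consider a reference distribution $Q$ on $\R^d$ and budgets $\bm\eps=(\eps_1,\ldots,\eps_n)$. The MTH $\mathcal T(Q,\bm\eps)$ consists of the laws of all $\xi$ that can be coupled with some $\zeta\sim Q$ so that
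\[
\mathbb E\|\xi_k-\zeta_k\|\le\eps_k\quad\text{for all }k\in[n].
\]
This is the set $\mathcal T_1(Q,\bm\eps)$ of \cite{COB25} with support $\R^d$. Given $N$ samples $\xi_k^1,\ldots,\xi_k^N$ of each component, the \emph{product empirical distribution} is $\bigotimes_{k=1}^n\frac1N\sum_{i=1}^N\delta_{\xi_k^i}$. For a matrix $A$ with rows $a_1,\ldots,a_m$ and a risk level $\alpha$, we study the set of admissible limits
\[
\F(\bm\eps):=\{b\in\R^m:P(A\xi\preceq b)\ge1-\alpha\text{ for all }P\in\mathcal T(Q,\bm\eps)\}.
\]
The following assumption is in force throughout.

\begin{assumption}\label{as:standing}\longthmtitle{Problem data}
The distribution $Q$ has $M$ distinct atoms $\zeta^1,\ldots,\zeta^M$ with masses $\vartheta_l>0$ that sum to one. In addition, $\bm\eps\succ0$, $\alpha\in(0,1)$, and the rows of $A$ are nonzero.
\end{assumption}

As in \cite[Section 7]{COB25}, a problem may contain several chance constraints over the same MTH. For $\kappa\ge1$, a polytope $\mathcal X$, and affine maps $b^i$, consider
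\begin{equation}\tag{$\mathrm P_\kappa$}
\min_{x\in\mathcal X}\ \langle g,x\rangle\quad\text{s.t.}\quad b^i(x)\in\F_i(\kappa\bm\eps),\quad i\in[I],
\end{equation}
where each $\F_i$ has its own matrix and risk level. The problem to be solved is $(\mathrm P_1)$.

\subsection{Quality of a reformulation}

Let $c_{jk}$ be the dual norm of the $k$th block of $a_j$. For any $\bm\mu\succ0$, the event $A\xi\preceq b$ can be written as $\max_j\mu_j(\langle a_j,\xi\rangle-b_j)\le0$. The CVaR reformulation \cite[Proposition 7.3]{COB25} for this function, with the support multipliers deleted, is
\begin{equation}\label{eq:cvar}
\begin{aligned}
&\langle\bm\lambda,\bm\eps\rangle+\sum_{l}\vartheta_ls_l\le\alpha\tau,\qquad \mu_jc_{jk}\le\lambda_k,\qquad s_l\ge0,\\
&\mu_j(\langle a_j,\zeta^l\rangle-b_j)+\tau\le s_l\qquad (l\in[M],\ j\in[m],\ k\in[n]).
\end{aligned}
\end{equation}
Let $\mathcal C(\bm\mu)$ be the polyhedron of all $b$ for which \eqref{eq:cvar} has a solution $(\bm\lambda,s,\tau)$.

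We call $S$ a \emph{$\kappa$-approximation on $\mathcal B\subset\R^m$} if
\[
\F(\kappa\bm\eps)\cap\mathcal B\subset S\cap\mathcal B\subset\F(\bm\eps).
\]
Choosing which atoms to leave unsafe is a source of nonconvexity even for $n=1$. To separate it from the effect of multiple budgets, we mainly take $\mathcal B$ to be
\[
\mathcal R:=\{b:A\zeta^l\preceq b\text{ for all }l\in[M]\}.
\]
Likewise, a problem is \emph{atom-safe} if $b^i(\mathcal X)\subset\mathcal R_i$ for every $i$. Lower bounds under this restriction also apply without it.

An algorithm \emph{has factor $\kappa$} if, whenever $(\mathrm P_\kappa)$ is feasible, it returns a feasible point of $(\mathrm P_1)$ whose cost is at most the optimal value of $(\mathrm P_\kappa)$. In statements about running time, the data are rational, the norms are $1$-norms, $\mathcal X$ is given by inequalities, and $Q$ is given by its list of atoms. Our hardness results are therefore not caused by the $N^n$ atoms of a product empirical distribution.

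\section{Chance constraints over MTHs: fundamental properties}\label{sec:basic}

We begin with the worst-case violation probability. Let $r_{lj}:=(b_j-\langle a_j,\zeta^l\rangle)_+$. The next lemma is essentially \cite[Theorem 6.1]{COB25} for a union of halfspaces. Since we need open halfspaces and the primal form, the Appendix gives a direct proof.

\begin{lemma}\label{lem:lp}\longthmtitle{Worst-case violation probability}
The number $V(b):=\sup_{P\in\mathcal T(Q,\bm\eps)}P(A\xi\not\preceq b)$ is the optimal value of both linear programs
\begin{align}
&\max_{\pi,e\succeq0}\ \sum_{l,j}\pi_{lj}\quad\text{s.t.}\quad \sum_j\pi_{lj}\le\vartheta_l,\quad \sum_l\pi_{lj}r_{lj}\le\sum_kc_{jk}e_{jk},\quad\sum_je_{jk}\le\eps_k,\label{eq:primal}\\
&\min_{\bm\lambda,\bm\mu,s\succeq0}\ \langle\bm\lambda,\bm\eps\rangle+\sum_l\vartheta_ls_l\quad\text{s.t.}\quad s_l+\mu_jr_{lj}\ge1,\quad \mu_jc_{jk}\le\lambda_k.\label{eq:dual}
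\end{align}
\end{lemma}

\begin{rem}\longthmtitle{Bounded supports}
For $b$ in a bounded set, the proof moves mass over distances that are bounded independently of the budgets. All our negative results use bounded sets of $b$. They therefore remain true when the support is a sufficiently large box, which meets the compactness hypothesis of \cite[Proposition 7.3]{COB25}.
\end{rem}

For weights $w\succeq0$ on the budgets, define
\[
\mu_j(w):=\min_{k:\,c_{jk}>0}\frac{w_k}{\eps_kc_{jk}},\qquad \rho_l(b,w):=\min_{j}\mu_j(w)r_{lj},
\]
and
\begin{equation}\label{eq:psi}
\begin{aligned}
\Psi(b,w)&:=\min\Big\{\sum_l\theta_l\rho_l(b,w):0\le\theta_l\le\vartheta_l,\ \sum_l\theta_l=\alpha\Big\}\\
&\phantom{:}=\max_{\tau\in\R}\Big\{\alpha\tau-\sum_l\vartheta_l(\tau-\rho_l(b,w))_+\Big\}.
\end{aligned}
\end{equation}
The equality is linear programming duality. The function $\Psi$ is continuous, nondecreasing, and positively homogeneous in $w$. For $w\succ0$, the inequality $\Psi(b,w)\ge1$ is the feasibility criterion of \cite{CKW1,Xie} for the unit Wasserstein ball in the norm $\sum_kw_k\|\xi_k\|/\eps_k$.

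\begin{prop}\label{prop:margin}\longthmtitle{Safety margin}
Let $G(b):=\max_{w\in\Delta_n}\Psi(b,w)$. For every $\kappa>0$, we have $b\in\F(\kappa\bm\eps)$ if and only if $G(b)\ge\kappa$.
\end{prop}

\begin{proof}
Let $b\in\F(\kappa\bm\eps)$. Then \eqref{eq:dual} with budgets $\kappa\bm\eps$ has a solution of value at most $\alpha$. Here $\bm\lambda\ne0$, since otherwise $\bm\mu=0$ and the value is at least one. Put $\tau:=1/\langle\bm\lambda,\bm\eps\rangle$ and $w_k:=\tau\lambda_k\eps_k$. Then $w\in\Delta_n$ and $\tau\mu_j\le\mu_j(w)$, so $\tau s_l\ge(\tau-\rho_l(b,w))_+$. Multiplying the objective by $\tau$ gives
\[
\kappa+\sum_l\vartheta_l(\tau-\rho_l(b,w))_+\le\alpha\tau,
\]
and hence $G(b)\ge\kappa$. Conversely, if this inequality holds for some $w\in\Delta_n$ and $\tau$, then $\tau>0$. The choice $\lambda_k=w_k/(\tau\eps_k)$, $\mu_j=\mu_j(w)/\tau$, $s_l=(1-\rho_l(b,w)/\tau)_+$ is then dual feasible with value at most $\alpha$.
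\end{proof}

Our lower bounds come from making $G$ agree, on an affine section, with
\[
T(D):=\max_{w\in\Delta_n}\sum_{i=1}^J\min_{k\in[n]}w_kD_{ik},\qquad D\in\R_{\ge0}^{J\times n}.
\]
This is the dual expression for the shortest time in which $n$ machines finish $J$ divisible jobs, when job $i$ takes time $D_{ik}$ on machine $k$. The jobs will be groups of atoms of the following kind.

\begin{assumption}\label{as:exposed}\longthmtitle{Exposed groups of atoms}
There are disjoint sets of atoms $F_1,\ldots,F_J$, each of mass $\alpha/J$, and vectors $u_i\in\R^d$ and $v_{ik}\in\R^{d_k}$ with $\|v_{ik}\|_*=1$, such that for all $i\in[J]$ and $k\in[n]$:

\noindent (i) $F_i$ is exactly the set of atoms that maximize $\langle u_i,\zeta\rangle$;

\noindent (ii) every atom in $F_i$ maximizes $\langle v_{ik},\zeta_k\rangle$ among the atoms.
\end{assumption}

\begin{rem}\label{rem:data}\longthmtitle{Two families of product empirical distributions}
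(a) Suppose that the samples of each component are distinct and in convex position, and that $J:=\alpha N^n$ is an integer. Then any $J$ single atoms satisfy Assumption~\ref{as:exposed}: let $v_{ik}$ expose the $k$th component of the $i$th atom and put $u_i:=(v_{i1},\ldots,v_{in})$. One example is $\xi_k^i=(i,i^2)$, which is exposed by $(1,-1/(2i))$.

(b) Let $\xi_1^i=(i,i^2)$ and $\xi_k^i=0\in\R$ for $k\ge2$, so that there are only $N$ distinct atoms. If $J:=\alpha N$ is an integer, the first $J$ atoms satisfy Assumption~\ref{as:exposed} with $v_{i1}=(1,-1/(2i))$, $v_{ik}=1$ for $k\ge2$, and $u_i=(v_{i1},0,\ldots,0)$.

For rational $\alpha$, both families provide arbitrarily large $J$.
\end{rem}

\begin{prop}\label{prop:embed}\longthmtitle{Encoding of scheduling problems}
Let Assumption~\ref{as:exposed} hold, let $R\ge1$, and put
\[
\mathcal D_R:=\{D\in[0,R]^{J\times n}:D_{ik}\le RD_{ik'}\text{ for all }i,k,k'\}.
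\]
There are budgets $\bm\eps\succ0$, a matrix $A$ with $Jn$ rows, and an affine map $b:\mathcal D_R\to\mathcal R$ such that $G(b(D))=T(D)$ for all $D\in\mathcal D_R$.
\end{prop}

\begin{proof}
Scale $u_i$ so that all its blocks have dual norm at most $1/(R+1)$. Add $v_{ik}$ to its $k$th block and divide the resulting vector by the dual norm of that block, which is at least $R/(R+1)$. This defines a row $a_{ik}$ whose $k$th block has dual norm one and whose other blocks have dual norm at most $1/R$. By Assumption~\ref{as:exposed}, the maximum $h_{ik}$ of $\langle a_{ik},\cdot\rangle$ over the atoms is attained exactly on $F_i$. Let $\gamma>0$ be the smallest amount, over all $i$ and $k$, by which an atom outside $F_i$ falls short of $h_{ik}$. Set
\[
\eps_k:=\eps:=\frac{\alpha\gamma}{JR},\qquad b_{ik}(D):=h_{ik}+\frac{\gamma}{R}D_{ik}.
\]
Clearly $b(D)\in\mathcal R$.

Fix $w\in\Delta_n$, and write $\underline w:=\min_kw_k$ and $\delta_i:=\min_kw_kD_{ik}$. The block norms and the definition of $\mathcal D_R$ give, for all $i$ and $k$,
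\[
\min\{w_k,R\underline w\}\le\eps\mu_{ik}(w)\le w_k,\qquad \delta_i\le R\underline w\min\{1,D_{ik}\}.
\]
Consequently $\min_k\eps\mu_{ik}(w)D_{ik}=\delta_i$. For an atom in $F_i$, the rows $(i,k)$, $k\in[n]$, thus contribute exactly $(J/\alpha)\delta_i$ to the minimum defining $\rho_l$. For an atom outside $F_i$, each of these rows contributes at least
\[
\gamma\underline w/\eps=(J/\alpha)R\underline w\ge(J/\alpha)\max_{i'}\delta_{i'}.
\]
It follows that $\rho_l=(J/\alpha)\delta_i$ on $F_i$, and that the atoms in $\bigcup_iF_i$ have the smallest values of $\rho_l$. Their total mass is $\alpha$, so \eqref{eq:psi} gives $\Psi(b(D),w)=\sum_i\delta_i$. Maximizing over $w$ finishes the proof.
\end{proof}

Zero rows are allowed in $\mathcal D_R$ and do not affect $T$, so the proposition also covers fewer than $J$ jobs. For family (b) with $1$-norms and integer $R$, the construction takes time polynomial in $N$, $n$, and $\log R$.

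\section{Mixed-integer approximations}\label{sec:integer}

Proposition~\ref{prop:margin} suggests enumerating finitely many weight vectors. Call a finite set $W\subset\Delta_n$ a \emph{$\kappa$-net} if every $w\in\Delta_n$ satisfies $w\preceq\kappa w'$ for some $w'\in W$. Let $\N(n,\kappa)$ be the smallest size of a $\kappa$-net. We show that this enumeration is optimal.

\begin{prop}\label{prop:upper}\longthmtitle{Approximation by rescaled CVaR constraints}
Let $\kappa\ge1$ and let $W$ be a $\kappa$-net.

\noindent (i) The union of the sets $\mathcal C(\bm\mu(w))$, over $w\in W$ with $\bm\mu(w)\succ0$, is a $\kappa$-approximation on $\mathcal R$. It has a mixed-integer linear formulation with $\lceil\log_2|W|\rceil$ binary variables.

\noindent (ii) With $M$ further binary variables one obtains a $\kappa$-approximation on $\R^m$.
\end{prop}

\begin{proof}
For $U\subset[M]$, define $\mathcal C_U(\bm\mu)$ by replacing the second line of \eqref{eq:cvar} with $\tau\le s_l$ for $l\in U$. Thus $\mathcal C_\emptyset=\mathcal C$. If $\bm\mu\succ0$, every solution has $\tau>0$, and dividing $(\bm\lambda,\bm\mu,s)$ by $\tau$ gives a feasible point of \eqref{eq:dual} with value at most $\alpha$. Hence $\mathcal C_U(\bm\mu)\subset\F(\bm\eps)$.

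Now let $b\in\F(\kappa\bm\eps)$. Proposition~\ref{prop:margin}, together with monotonicity and homogeneity of $\Psi$, gives $w\in W$ with $\Psi(b,w)\ge1$. This forces $\bm\mu(w)\succ0$. Take $\tau$ optimal in \eqref{eq:psi}, $s_l:=(\tau-\rho_l(b,w))_+$, and $\lambda_k:=w_k/\eps_k$. These values show that $b\in\mathcal C_U(\bm\mu(w))$ for $U:=\{l:A\zeta^l\not\preceq b\}$. The set $U$ is empty when $b\in\mathcal R$.

Each of these polyhedra is closed under increasing $b$. It is also bounded below, because any $b\in\F(\bm\eps)$ satisfies $A\zeta^l\preceq b$ for some $l$. The nonempty ones therefore share the recession cone $\R^m_{\ge0}$, and the construction in Section~\ref{sec:prelim} applies.
\end{proof}

The uniform weight vector alone is an $n$-net. Thus a single CVaR constraint, with row $j$ divided by $\max_k\eps_kc_{jk}$, is an $n$-approximation on $\mathcal R$. The next lemma, proved in the Appendix, gives the net sizes for other factors.

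\begin{lemma}\label{lem:net}\longthmtitle{Size of the nets}
Let $n\ge2$ and $\kappa>1$.

\noindent (i) $\N(n,\kappa)=1$ if and only if $\kappa\ge n$.

\noindent (ii) $(\kappa-1)^{1-n}\le\N(n,\kappa)\le(\mathrm e\kappa/(\kappa-1))^{n-1}$, and $\N(2,\kappa)=\lceil1/(\kappa-1)\rceil$.

\noindent (iii) $\N(n,\kappa)\ge2^{n/(4\kappa)}$ if $\kappa<n$, and $\N(n,\kappa)\le2^{10n/\kappa}$ if $\kappa\ge2$.

\noindent The upper bounds hold for explicit rational nets. In particular, $\log\N(n,\kappa)=\Theta(n\log\frac{\kappa}{\kappa-1})$ for $1<\kappa<n$, with absolute constants.
\end{lemma}

\begin{thm}\label{thm:integer}\longthmtitle{Optimal number of integer variables}
Let $n\ge2$, $\kappa>1$, and $z^\star:=\lceil\log_2\N(n,\kappa)\rceil$.

\noindent (i) For all data satisfying Assumption~\ref{as:standing}, some $\kappa$-approximation on $\mathcal R$ has a mixed-integer linear formulation with $z^\star$ binary variables.

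\noindent (ii) For every rational $\alpha\in(0,1)$ there are a product empirical distribution with planar components, budgets, and a matrix $A$, all depending on $n$, $\kappa$, and $\alpha$, for which every mixed-integer convex formulation of every $\kappa$-approximation on $\mathcal R$ has at least $z^\star$ integer variables.
\end{thm}

\begin{proof}
Part (i) is Proposition~\ref{prop:upper}. For part (ii), we may assume $K:=\N(n,\kappa)-1\ge1$. Say that $w'$ \emph{covers} $w$ if $w\preceq\kappa w'$. For each $w\in\Delta_n$ with $w\succ0$, the $K$-tuples in $\Delta_n^K$ with a member covering $w$ form a compact set. No tuple belongs to all these sets, since by closedness it would be a $\kappa$-net. Hence there are finitely many strictly positive $w^1,\ldots,w^J\in\Delta_n$ that no $K$ points cover.

For $\theta\in\Delta_J$ let $D(\theta)_{ik}:=\kappa\theta_i/w^i_k$. These matrices lie in $\mathcal D_R$ for $R:=\kappa/\min_{i,k}w_k^i$. Apply Proposition~\ref{prop:embed} with family (a) and write $b(\theta):=b(D(\theta))$. Then
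\begin{equation}\label{eq:section}
G(b(\theta))=\kappa\max_{(w,y)\in Y}\langle\theta,y\rangle,\qquad Y:=\{(w,y)\in\Delta_n\times\R^J_{\ge0}:y_iw^i\preceq w,\ i\in[J]\}.
\end{equation}
Since $Y$ is a polytope, the set $B:=\{\theta\in\Delta_J:G(b(\theta))<1\}$ is described by finitely many strict and weak linear inequalities.

Let $C\subset\R^{m+z}$ formulate a $\kappa$-approximation on $\mathcal R$. At the $i$th vertex $\theta^i$ of $\Delta_J$, the choice $w=w^i$ gives $G(b(\theta^i))\ge\kappa$. Thus $(b(\theta^i),t^i)\in C$ for some $t^i\in\mathbb Z^z$. Put $t(\theta):=\sum_i\theta_it^i$. By convexity, $(b(\theta),t(\theta))\in C$ for all $\theta\in\Delta_J$. Whenever $t(\theta)$ is integral, we get $b(\theta)\in\F(\bm\eps)$, so $\theta\notin B$. In other words, $t(B)$ contains no integer point.

We claim that $[J]$ splits into at most $2^z$ classes such that no point of $B$ is supported in one class. This is trivial if $B$ is empty. Otherwise, Fourier--Motzkin elimination expresses $t(B)$ as a finite intersection of open and closed halfspaces. By Doignon's theorem, at most $2^z$ of them already have no common integer point. Assign each $i$ to one of these halfspaces that excludes $t^i$. The complement of a halfspace is convex, so $t(\theta)\notin t(B)$ when $\theta$ is supported in one class. This proves the claim.

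For each class, the minimax theorem applied to \eqref{eq:section} yields $(w,y)\in Y$ with $\kappa y_i\ge1$ for all $i$ in the class. This $w$ covers all the corresponding $w^i$. Hence at most $2^z$ points cover $w^1,\ldots,w^J$, and $2^z\ge K+1=\N(n,\kappa)$.
\end{proof}

In particular, convex reformulations cannot guarantee a factor below $n$, regardless of their size or the cones they use. With two budgets, an inflation of one percent requires exactly seven integer variables in the worst case.

\section{Computational complexity}\label{sec:complexity}

We now consider arbitrary algorithms, which may also exploit the cost and the set $\mathcal X$. The \emph{$\kappa$-gap problem} is to distinguish instances where $(\mathrm P_\kappa)$ is feasible from instances where $(\mathrm P_1)$ is infeasible. Feasibility of a given decision can be checked through Lemma~\ref{lem:lp}. A polynomial-time algorithm with factor $\kappa$ therefore solves the $\kappa$-gap problem.

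Both reductions use jobs with a set of preferred machines. Given $\Lambda\ge1$, nonempty sets $S_i\subset[n]$, and sizes $y_i\ge0$, define $D_{ik}:=y_i$ for $k\in S_i$ and $D_{ik}:=\Lambda y_i$ otherwise. This matrix is linear in $y$ and lies in $\mathcal D_R$ if $R\ge\Lambda\max\{1,\max_iy_i\}$.

\begin{lemma}\label{lem:jobs}\longthmtitle{Jobs with preferred machines}
For this matrix,
\begin{equation}\label{eq:jobs:upper}
T(D)\le\max_{w\in\Delta_n}\sum_iy_i\min_{k\in S_i}w_k.
\end{equation}
If $U\subset[n]$ contains $S_i$ whenever $y_i>0$, then
\begin{equation}\label{eq:jobs:lower}
T(D)\ge\frac{\sum_iy_i}{|U|+n/\Lambda}.
\end{equation}
\end{lemma}

\begin{proof}
For the first bound, restrict each minimum in $T$ to $S_i$. For the second, take $w$ proportional to $\bm 1_U+\bm 1_{[n]}/\Lambda$.
\end{proof}

\begin{thm}\label{thm:multiple}\longthmtitle{Threshold for multiple chance constraints}

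\noindent (i) For atom-safe problems, replacing each chance constraint by \eqref{eq:cvar} with $\mu_j=1/\max_k\eps_kc_{jk}$ gives a polynomial-size linear program with factor $n$.

\noindent (ii) Fix $n\ge2$, $1\le\kappa<n$, and a rational $\alpha\in(0,1)$. The $\kappa$-gap problem is NP-hard for atom-safe problems. This holds for one fixed MTH with a product empirical center, with the same fixed matrix and the risk level $\alpha$ in all constraints.
\end{thm}

\begin{proof}
Part (i) follows from Proposition~\ref{prop:upper} with the uniform weight vector, since $\mathcal C(\bm\mu)$ is unchanged when $\bm\mu$ is multiplied by a positive number.

For part (ii), choose a rational $\sigma\in(\kappa,n)$ and a positive integer $\Lambda$ with $\sigma/(1+n/\Lambda)\ge\kappa$. Take $n$ jobs with $S_k=\{k\}$ and sizes $y=\sigma q$, where $q\in\Delta_n$. Proposition~\ref{prop:embed}, with family (a) and $R=n\Lambda$, gives a fixed MTH, a fixed matrix, and an affine map $q\mapsto b(q)\in\mathcal R$. By Lemma~\ref{lem:jobs},
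\begin{equation}\label{eq:gadget}
G(b(q))\le\sigma\max_kq_k,\qquad G(b(q))\ge\kappa\ \text{ if $q$ is a vertex of $\Delta_n$}.
\end{equation}

Consider a label cover instance from (F1) with $\eta:=1/\sigma-1/n>0$. The decision consists of a distribution $p_v$ on $\Sigma$ for every vertex $v$. The polytope $\mathcal X$ requires $(\varphi_{uv})_\#p_u=p_v$ on every edge. For every left vertex $u$ and every map $f:\Sigma\to[n]$, we impose the chance constraint with limits $b(f_\#p_u)$. The problem is atom-safe, and it has polynomial size because $n$ and $\Sigma$ are fixed.

If a labeling satisfies all edges, the point masses at its labels are feasible for $(\mathrm P_\kappa)$ by \eqref{eq:gadget}.

Conversely, let $(p_v)$ be feasible for $(\mathrm P_1)$ and fix a left vertex $u$. Place the labels one at a time into the currently lightest of $n$ classes, weighing them by $p_u$. A class has mass at most $1/n$ just before it receives a label. For the resulting map $f$, \eqref{eq:gadget} thus gives
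\[
1/\sigma\le\max_k(f_\#p_u)_k\le1/n+\max_{a\in\Sigma}p_u(a).
\]
We can therefore give $u$ a label of mass at least $\eta$. On every edge $uv$, the image of this label has $p_v$-mass at least $\eta$, and $v$ has at most $1/\eta$ such labels. Giving each non-isolated right vertex one of these labels uniformly at random satisfies each edge with probability at least $\eta$. Hence some labeling satisfies at least a fraction $\eta$ of the edges, and (F1) completes the proof.
\end{proof}

With one chance constraint we can afford to enumerate a net of polynomial size. The next result shows that the gain is nevertheless at most polylogarithmic.

\begin{thm}\label{thm:single}\longthmtitle{Nearly linear threshold for one chance constraint}
Consider atom-safe problems with $I=1$, where $n\ge4$ is part of the input.

\noindent (i) There is a polynomial-time algorithm with factor $n/\log_2n$.

\noindent (ii) There is an absolute constant $c$ such that, under ETH, no polynomial-time algorithm has factor $\max\{1,n/\log_2^cn\}$. This holds for every fixed rational $\alpha\in(0,1)$.
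\end{thm}

\begin{proof}
For part (i), Lemma~\ref{lem:net}(iii) gives an explicit net with at most $n^{10}$ points. Solve the CVaR linear program for each point and keep the best solution. Proposition~\ref{prop:upper} gives the factor.

For part (ii), the idea is that a weight vector favors a set of machines, which determines a short list of partial assignments to a formula. A hash then selects one consistent assignment from this list.

\textit{Parameters.} Apply (F2) to a formula with $L$ clauses. Let $\Gamma$ be the number of resulting clauses, and let $\ell\ge2$ be the least integer such that there are at most $\ell^4$ variables and at most $\ell^4$ clauses. After adding unused variables, split the variables into $\ell^2$ blocks of length $\ell^2$. Put $n:=2^\ell$ and $r:=\lceil\ell/\gamma_0\rceil$, so that $(1-\gamma_0)^r\le1/n$.

Identify $[n]$ with $\{0,1\}^\ell$. For $x\in\{0,1\}^{\ell^2}$, let $S(x)\subset[n]$ be the range of $\mathrm{Ext}(x,\cdot)$ from (F3). Then $|S(x)|\le\ell^{c_0}$ for an absolute constant $c_0$. Moreover,
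\begin{equation}\label{eq:list}
|U|\le n/2\quad\Longrightarrow\quad|\{x:S(x)\subset U\}|<n^2.
\end{equation}
Otherwise the uniform distribution on these strings would produce an output supported in $U$, at distance at least $1/2$ from uniform.

Choose a prime $q$ with $\ell^2n^5\le q\le2\ell^2n^5$. Regard each string $x$ as the coefficient vector of a polynomial over $\mathbb F_q$, and let $x(\sigma)$ be its value at $\sigma$. Two distinct strings have the same value at fewer than $\ell^2$ points.

\textit{The instance.} A job is a quadruple $(\sigma,h,\bm c,\bm x)$. Here $\sigma\in\mathbb F_q$, $h\in\mathbb F_q^{\ell^2}$, and $\bm c$ is an ordered $r$-tuple of clauses, with repetitions allowed. The last entry assigns a string $x_t$ to each of the at most $3r$ blocks $t$ met by $\bm c$. We require that $\bm x$ satisfy all clauses of $\bm c$ and that $x_t(\sigma)=h_t$ for these blocks. The preferred machines of the job are $\bigcup_tS(x_t)$.

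The polytope $\mathcal X$ has nonnegative variables $p_{\sigma,h}$ and $\omega_{\sigma,h,\bm c,\bm x}$, subject to
\begin{equation}\label{eq:X}
\sum_hp_{\sigma,h}=\frac1q\quad\text{for all }\sigma,\qquad \sum_{\bm x}\omega_{\sigma,h,\bm c,\bm x}\le\frac{p_{\sigma,h}}{\Gamma^r}\quad\text{for all }\sigma,h,\bm c.
\end{equation}
The entries of $\omega$ therefore sum to at most one. The job sizes are $y:=n\omega/5$, and $\Lambda:=n$. Proposition~\ref{prop:embed}, with family (b) and $R=n^2$, produces one atom-safe chance constraint whose margin is $T(D)$. There are at most
\[
q^{1+\ell^2}\,\Gamma^r\,2^{3r\ell^2}=2^{O(\ell^3)}
\]
jobs, and the whole instance can be written in time $2^{O(\ell^3)}$.

\textit{Satisfiable formulas.} Let $x_1,\ldots,x_{\ell^2}$ be the blocks of a satisfying assignment. For each $\sigma$, put $p_{\sigma,h}=1/q$ at $h=(x_t(\sigma))_t$. For this $h$ and each $\bm c$, put $\omega=1/(q\Gamma^r)$ on the restriction of the assignment. Set all other variables to zero. The entries of $\omega$ sum to one, and all jobs of positive size have their preferred machines in $U:=\bigcup_{t=1}^{\ell^2}S(x_t)$. By \eqref{eq:jobs:lower},
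\[
T(D)\ge\frac{n}{5(\ell^{c_0+2}+1)}\ge\frac{n}{\ell^c}\ge1
\]
for $c:=c_0+3$ and all large $\ell$.

\textit{Unsatisfiable formulas.} Fix a point of $\mathcal X$ and $w\in\Delta_n$. The set $U:=\{k:w_k>2/n\}$ has at most $n/2$ elements. Jobs with a preferred machine outside $U$ contribute at most $(n/5)(2/n)=2/5$ in total to the sum in \eqref{eq:jobs:upper}. Call the other jobs \emph{internal}. All strings in an internal job belong to the list $\mathcal L:=\{x:S(x)\subset U\}$, which has fewer than $n^2$ elements by \eqref{eq:list}.

The fraction of points $\sigma$ at which two strings of $\mathcal L$ have the same value is at most $n^4\ell^2/q\le1/n$. By \eqref{eq:X}, the jobs with these $\sigma$ have total $\omega$-mass at most $1/n$.

Fix any other $\sigma$ and any $h$. For each block $t$, at most one string $x\in\mathcal L$ has $x(\sigma)=h_t$. Assign that string to the block if it exists, and the zero string otherwise. This defines a full assignment that does not depend on $\bm c$. If $(\sigma,h,\bm c,\bm x)$ is internal, then $\bm x$ is a restriction of this assignment, which must therefore satisfy all clauses of $\bm c$. By (F2), this happens for at most a fraction $(1-\gamma_0)^r\le1/n$ of the tuples $\bm c$. The internal jobs with this pair $(\sigma,h)$ thus have $\omega$-mass at most $p_{\sigma,h}/n$.

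Altogether, the internal jobs have $\omega$-mass at most $2/n$ and contribute at most $2/5$ to \eqref{eq:jobs:upper}. Hence $T(D)\le4/5$ throughout $\mathcal X$, and $(\mathrm P_1)$ is infeasible.

A polynomial-time algorithm with the stated factor would now decide the original formula in time $2^{O(\ell^3)}$. Since $\ell^4\le L(\log L)^{O(1)}$, this is $2^{o(L)}$, contrary to ETH.
\end{proof}

\section{Exact reformulations}\label{sec:exact}

The preceding lower bounds use budgets that are small relative to the spacing of the atoms. The obstruction to exact formulations needs no such choice. In this section $b$ ranges over all of $\R^m$.

\begin{thm}\label{thm:exact}\longthmtitle{Existence of exact formulations}
Let $Q$ be any product empirical distribution with $N$ distinct samples in each component, and let $\bm\eps\succ0$ and $\alpha\in(0,1)$.

\noindent (i) If $n=1$, then $\F(\bm\eps)$ has a mixed-integer linear formulation for every $A$.

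\noindent (ii) If $\alpha\le N^{-n}$, then $\F(\bm\eps)$ is convex for every $A$. With $h_j:=\max_l\langle a_j,\zeta^l\rangle$, it equals
\[
\Big\{b\succ h:\ \sum_{k=1}^n\eps_k\max_{j\in[m]}\frac{c_{jk}}{b_j-h_j}\le\alpha\Big\}.
\]

\noindent (iii) If $n\ge2$ and $\alpha>N^{-n}$, there is a matrix $A$ with three rows for which $\F(\bm\eps)$ has no mixed-integer convex formulation.
\end{thm}

Part (i) is the known case \cite{CKW1,Xie}. Part (ii) is an analogue for MTHs of \cite[Corollary 2(ii)]{CKW2} and of the conic reformulations under dispersion information in \cite{HRKW}. The main assertion is (iii). In its proof, given in the Appendix, the second budget consumes a variable share of the risk level. This bends part of the boundary of $\F(\bm\eps)$ into a saddle.

\section{Reserve sizing example}\label{sec:example}

A loss close to $n$ occurs even for scalar components and $A$ equal to the identity. Consider $n=10$ sites with independent demands and $N=200$ observations per site. Let $\xi_k$ be the demand at site $k$ minus its largest observed value, and let $b_k\ge0$ be the reserve held above that value. Suppose that each site has one peak observation, equal to $0$, and that its other observations are at most $-100$. Take $\eps_k=\eps:=5\cdot10^{-4}$ and
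\[
\alpha:=1-0.995^{10}\approx0.0489,
\]
which is the mass of the atoms with at least one peak.

Let $b=\bm 1_{\{k\}}$, and choose $w_k=0.91$ and all other weights equal to $0.01$. The atoms with a peak at some other site have mass $\alpha-p$, where $p:=0.005\cdot0.995^9$. Every remaining atom has $\eps\rho_l\ge0.91$. By \eqref{eq:psi},
\[
G(\bm 1_{\{k\}})\ge0.91\,p/\eps>8.69.
\]

Now let $\bar b:=\bm 1_{[n]}/n$ be the average of these ten decisions. If an atom has peaks on a nonempty set $U$ of sites, then $\eps\rho_l\le\frac1{n|U|}\sum_{k\in U}w_k$. The distribution of $U$ is invariant under permutations of the sites, so summing over these atoms gives
\[
G(\bar b)\le\alpha/(n^2\eps)<0.98.
\]

Each of the ten decisions remains feasible when all budgets are multiplied by $8.69$, while their average is infeasible for the original budgets. No convex set is therefore an $8.69$-approximation on $\mathcal R=\R^{10}_{\ge0}$. The CVaR constraint is a $10$-approximation there.

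\section{Conclusion}

We quantified the cost of using several transport budgets in joint chance constraints with right-hand-side uncertainty and first-order transport costs. For atom-safe problems with multiple constraints, the suitably scaled CVaR reformulation of \cite{COB25} has the best worst-case factor of any polynomial-time method, unless $\mathrm P=\mathrm{NP}$. For one constraint, enumerating row scalings uses the smallest possible number of integer variables in the worst case. Under ETH it is also optimal among polynomial-time methods up to a polylogarithmic factor. The exact mixed-integer formulations known for Wasserstein balls do not extend to MTHs in general.

The best exponent of the logarithm in Theorem~\ref{thm:single} remains open. It would also be useful to find conditions on the samples that guarantee smaller factors, and to treat transport costs of higher order.

\appendix

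\section{Technical proofs}

\subsection{Proofs from Section~\ref{sec:basic}}

\begin{proof}[Proof of Lemma~\ref{lem:lp}]
The programs are dual to each other, and \eqref{eq:primal} is feasible and bounded. It suffices to identify its value with $V(b)$.

Given an admissible coupling $(\zeta,\xi)$, let $E_j$ be the event that $j$ is the first row violated by $\xi$. Let $\pi_{lj}$ be the probability of $E_j\cap\{\zeta=\zeta^l\}$, and let $e_{jk}$ be the integral of $\|\xi_k-\zeta_k\|$ over $E_j$. On $E_j\cap\{\zeta=\zeta^l\}$ we have $r_{lj}\le\sum_kc_{jk}\|\xi_k-\zeta_k\|$. Hence $(\pi,e)$ is feasible, and its value is the violation probability.

Conversely, take a feasible $(\pi,e)$, where we may assume $e_{jk}=0$ if $c_{jk}=0$. Multiply it by $1-\eta$ for a small $\eta>0$, and put $C_j:=\sum_kc_{jk}e_{jk}$. Choose unit vectors $u_{jk}\in\R^{d_k}$ on which the $k$th block of $a_j$ takes the value $c_{jk}$. If $C_j>0$, move mass $\pi_{lj}$ from $\zeta^l$ by the vector with blocks $r_{lj}e_{jk}u_{jk}/C_j$. This mass arrives in $\{\langle a_j,\xi\rangle\ge b_j\}$, and the cost in component $k$, summed over $l$, is at most $e_{jk}$. If $C_j=0$, the mass already lies in that halfspace.

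Every budget has positive slack, so a small further shift along $a_j$ makes the violations strict. Letting $\eta\downarrow0$ proves the result. Apart from this last shift, block $k$ moves only if $c_{jk}>0$, and then by at most $r_{lj}/c_{jk}$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:integer}}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
(i) One vector covers all vertices of $\Delta_n$ only if all its entries are at least $1/\kappa$, which requires $\kappa\ge n$. In that case the uniform vector covers $\Delta_n$.

(ii) The vectors covered by $w'$ lie in $\kappa w'-(\kappa-1)\Delta_n$. Comparing volumes gives the lower bound. For the upper bound, let $L:=\lceil(n-1)/(\kappa-1)\rceil$. Given $w\in\Delta_n$, the positive integers $\nu_k:=\max\{1,\lceil Lw_k\rceil\}$ sum to less than $L+n$. Increase them until their sum is $L+n-1$. Then
\[
w\preceq\nu/L\preceq\kappa\nu/(L+n-1).
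\]
The normalized positive integer vectors with this sum thus form a net of size
\[
\binom{L+n-2}{n-1}\le\Big(\mathrm e\Big(1+\frac{L-1}{n-1}\Big)\Big)^{n-1}\le\Big(\frac{\mathrm e\kappa}{\kappa-1}\Big)^{n-1}.
\]
For $n=2$ the size is $L$, which matches the lower bound.

(iii) Let $\kappa<n$ and $s:=\lfloor n/(2\kappa)\rfloor$. If $s=0$, the lower bound follows from (i). Otherwise consider the vectors $\bm 1_U/s$ with $|U|=s$. Any $w'\in\Delta_n$ has at most $s\kappa\le n/2$ entries of size at least $1/(s\kappa)$, so it covers at most a fraction $2^{-s}$ of these vectors. Hence $\N(n,\kappa)\ge2^s\ge2^{n/(4\kappa)}$.

For $\kappa\ge2$, split $[n]$ into $B\le1+4n/\kappa$ blocks of size at most $\lfloor\kappa/2\rfloor$. By (ii), $\Delta_B$ has a $2$-net with at most $(2\mathrm e)^{B-1}\le2^{10n/\kappa}$ points; this is trivial for $B=1$. For each point $\omega$ of that net, form the vector in $\R^n$ that equals $2\omega_t$ throughout block $t$. Its entries sum to at most $\kappa$. Applying the net to the block sums of $w\in\Delta_n$ shows that $w$ lies below one of these vectors. Their normalizations therefore form a $\kappa$-net.

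The final estimate follows from (ii) for $\kappa\le3/2$. For $\kappa\ge3/2$ it follows from (iii), the upper bound in (ii) for $\kappa\le2$, and $\log\frac\kappa{\kappa-1}=\Theta(1/\kappa)$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:exact}}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Part (i) follows from Proposition~\ref{prop:upper}(ii), since $\Delta_1$ is itself a $1$-net. In part (ii), every atom has mass at least $\alpha$, so $\Psi(b,w)=\alpha\min_j\mu_j(w)(b_j-h_j)_+$. Thus $\Psi(b,w)\ge1$ means that $b\succ h$ and $\alpha w_k\ge\eps_kc_{jk}/(b_j-h_j)$ for all $j,k$. Such a $w\in\Delta_n$ exists exactly under the stated condition.

We prove part (iii) in four steps.

\textit{The constraint.} Choose $v_k$ with $\|v_k\|_*=1$ such that $X_k:=\langle v_k,\xi_k\rangle$ takes distinct values on the samples of component $k$. After a translation, which only translates $\F(\bm\eps)$, the smallest of these values is zero. Let $0=x_1<\cdots<x_N$ be the values of $X_1$, and let $\bar x$ be the largest value of $X_2$. Note that $N\ge2$, so $\bar x>0$. For a parameter $\eta>0$, consider the rows
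\[
-X_1-\eta\sum_{k\ge2}X_k\le b_0,\qquad X_1\le b_1,\qquad X_2\le b_2.
\]
Let $\zeta^\star$ be the atom at which all $X_k$ vanish, and let $\zeta'$ be an atom with $X_1=0$ and $X_2=\bar x$. Let $\gamma_\eta>0$ be the minimum of $X_1+\eta\sum_{k\ge2}X_k$ over the atoms other than $\zeta^\star$.

Put $\vartheta:=N^{-n}<\alpha$. Let $i_0\in[N]$ be the smallest index with $\beta:=\vartheta+(N-i_0)/N<\alpha$, and put $\bar\alpha:=\alpha-\beta$. Then $0<\bar\alpha\le1/N$, and $\bar\alpha<1/N-\vartheta$ if $i_0=1$. Define $E:=\sum_{k\ge3}\eps_k$, $y_1:=b_1-x_{i_0}$, $y_2:=b_2-\bar x$, and
\[
H(y):=\frac1N\sum_{i>i_0}(y+x_{i_0}-x_i)_+,\qquad \sigma:=\frac{\eps_1+\eta E-\vartheta b_0-H(y_1)}{y_1}.
\]

\textit{The violation probability.} Consider the open set $\mathcal O$ of all $b$ with
\[
y_1>\eta y_2>0,\qquad \frac{\eta E}{\vartheta}<b_0<y_1<b_0+\gamma_\eta,\qquad\frac{\eps_2}{y_2}<\vartheta,\qquad0<\sigma<\frac1N,
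\]
and, if $i_0=1$, also $\sigma+\eps_2/y_2<1/N-\vartheta$. We claim that
\begin{equation}\label{eq:V}
V(b)=\beta+\sigma+\eps_2/y_2\quad\text{on }\mathcal O.
\end{equation}

In \eqref{eq:primal}, assign all of $\zeta^\star$ to row $0$, with $e_{01}=\vartheta b_0-\eta E$ and $e_{0k}=\eps_k$ for $k\ge3$. Assign mass $\eps_2/y_2$ of $\zeta'$ to row $2$, with $e_{22}=\eps_2$. Assign to row $1$ all atoms with $X_1>x_{i_0}$, together with mass $\sigma$ from what remains at $X_1=x_{i_0}$. This uses $e_{11}=H(y_1)+\sigma y_1=\eps_1-e_{01}$. The inequalities defining $\mathcal O$ make this solution feasible, and its value is the right-hand side of \eqref{eq:V}.

In \eqref{eq:dual}, take $\mu_0=\mu_1=\lambda_1=1/y_1$, $\mu_2=\lambda_2=1/y_2$, and $\lambda_k=\eta/y_1$ for $k\ge3$. The constraints $\mu_jc_{jk}\le\lambda_k$ hold because $y_1>\eta y_2$. Set $s_l=1-b_0/y_1$ at $\zeta^\star$, set $s_l=1-r_{l1}/y_1$ where $X_1>x_{i_0}$, and set $s_l=0$ elsewhere. These values are nonnegative and satisfy the constraint of row $0$ at $\zeta^\star$ and of row $1$ where $X_1>x_{i_0}$. All other pairs of an atom and a row have $\mu_jr_{lj}\ge1$. The dual value is
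\[
\frac{\eps_1+\eta E}{y_1}+\frac{\eps_2}{y_2}+\vartheta\Big(1-\frac{b_0}{y_1}\Big)+\frac{N-i_0}N-\frac{H(y_1)}{y_1},
\]
which equals the primal value. This proves \eqref{eq:V}.

\textit{A boundary point in $\mathcal O$.} Choose $y_2^\circ>0$ with $\eps_2/y_2^\circ<\min\{\vartheta,\bar\alpha\}$, and put $\sigma^\circ:=\bar\alpha-\eps_2/y_2^\circ$. The function $\phi(y):=(\vartheta+\sigma^\circ)y+H(y)$ is an increasing homeomorphism of $[0,\infty)$. Let $\bar y:=\phi^{-1}(\eps_1)>0$, and fix $\eta>0$ with $\eta y_2^\circ<\bar y$ and $\eta E<\vartheta\bar y/2$. For $0<\omega<\min\{\gamma_\eta,\bar y/2\}$, put
\[
y_1^\circ:=\phi^{-1}(\eps_1+\eta E+\vartheta\omega)>\bar y,\qquad b_0^\circ:=y_1^\circ-\omega.
\]
At this point $\sigma=\sigma^\circ$, all inequalities defining $\mathcal O$ hold, and $V=\alpha$. Since $H$ has finitely many breakpoints, we may choose $\omega$ so that $H$ is affine near $y_1^\circ$.

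\textit{The obstruction.} On a convex neighborhood of this point, \eqref{eq:V} shows that $b\in\F(\bm\eps)$ if and only if
\begin{equation}\label{eq:saddle}
\vartheta b_0+H(y_1)+\bar\alpha y_1-\eps_1-\eta E\ \ge\ \eps_2y_1/y_2,
\end{equation}
and the left-hand side is affine in $b$. For small $|t|$, define $b(t)$ by $y_1=(1+2t)y_1^\circ$, $y_2=(1+t)y_2^\circ$, and equality in \eqref{eq:saddle}. These points are feasible. Since $(1+2t)/(1+t)$ is strictly concave, the midpoint of any two distinct ones is infeasible.

We conclude with the midpoint argument of \cite{LVZ}. In a formulation with $z$ integer variables, two of these infinitely many points would have integer vectors that agree modulo $2$. The average of those vectors is integral, so convexity would make the midpoint feasible. This is a contradiction.
\end{proof}

\end{document}
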